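\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\NEXP}{\textsf{NEXPTIME}}

\title{Stackelberg-Pareto Synthesis:\\ A Short Proof and the Co-B\"uchi Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Stackelberg-Pareto game on a finite graph, Player~$0$ commits to a strategy and Player~$1$, who has several objectives, answers with a Pareto-optimal play. The synthesis problem asks for a strategy under which Player~$0$ wins all such plays. Bruy\`ere, Fievet, Raskin and Tamines proved that it is \NEXP-complete for reachability, safety, Boolean B\"uchi, parity, Muller, Streett and Rabin objectives, and \NP-complete for B\"uchi objectives and for reachability on trees. They also proved it fixed-parameter tractable in the number of objectives together with the number of vertex sets or priorities that define them. We give a short proof of these results. The upper bounds on general arenas all come from one certificate, a finite tree of payoffs that mentions no vertex and no strategy. The \NEXP{} lower bounds all come from one reduction. This reduction also shows that the problem is \NEXP-complete for co-B\"uchi objectives, a case that they left open.
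\end{abstract}

\section{Introduction}

Reactive synthesis is traditionally phrased as a zero-sum game on a finite graph, in which a system has to meet its specification against every behavior of its environment. An environment with goals of its own will not exhibit all of these behaviors, and the system can take advantage of this.

Bruy\`ere, Raskin and Tamines~\cite{BRT21} proposed the following model of such an environment. Player~$0$, the system, commits to a strategy. Player~$1$ has $t$ objectives, and among the plays that remain possible he picks one whose set of satisfied objectives is maximal. The \emph{Stackelberg-Pareto Synthesis problem} (SPS problem) asks whether Player~$0$ can commit in such a way that every such play satisfies his own objective. Together with Fievet, they analyzed this problem for nine types of $\omega$-regular objectives~\cite{BFRT22}. We give a short proof of their classification and fill its one gap.

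\begin{theorem}\label{thm:main}
The SPS problem has the following complexity.
\begin{enumerate}
\item It is \NEXP-complete for reachability, safety, co-B\"uchi, Boolean B\"uchi, parity, Muller, Streett and Rabin objectives.
\item It is \NP-complete for B\"uchi objectives, and for reachability objectives on tree arenas.
\item For all nine types, it can be solved on a game $\G$ in time $2^{O(t2^t)}\, m^{O(m)}\, |\G|^{O(1)}$, with $m$ as in Table~\ref{tab:summary}. It is thus fixed-parameter tractable in $t$ and $m$.
\end{enumerate}
\end{theorem}

This contains Theorems 4.1, 5.1, 6.1, 7.1 and 7.2 of~\cite{BFRT22}; throughout, we refer to the arXiv version of that paper. For co-B\"uchi objectives the lower bound proved there is \NP-hardness, and to our knowledge \NEXP-hardness is new.

\begin{table}[t]
\centering
\caption{The parameter $m$ and the complexity of the SPS problem. Sums range over $i=0,\dots,t$.}
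\label{tab:summary}
\medskip
\begin{tabular}{lll}
\toprule
Type of the objectives $\Omega_i$ & Parameter $m$ & Complete for\\
\midrule
B\"uchi & $t+1$ & \NP\\
Reachability, safety, co-B\"uchi & $t+1$ & \NEXP\\
Boolean B\"uchi over $m_i$ sets & $\sum m_i$ & \NEXP\\
Parity, Muller with priorities in $\{0,\dots,d_i\}$ & at most $\sum (d_i+1)$ & \NEXP\\
Streett, Rabin with $m_i$ pairs & $2\sum m_i$ & \NEXP\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
On general arenas, the upper bounds of~\cite{BFRT22} rest on three algorithms. Fixed-parameter tractability is obtained from an auxiliary Challenger-Prover game. Membership in \NEXP{} is obtained by compacting a solution to exponential memory, then guessing and verifying the resulting machine. For B\"uchi objectives, short lassos are guessed. We replace all three by one certificate, called a \emph{pattern}. It is a tree with at most $2^t$ leaves that records in which order the Pareto-optimal plays part from each other, and it is checked bottom-up. Guessing it gives \NEXP, enumerating it gives fixed-parameter tractability, and for B\"uchi objectives it can be taken of polynomial size. We never have to bound the memory of a strategy or the length of a path.

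The \NEXP{} lower bounds of~\cite{BFRT22} go through succinct versions of dominating set and set cover. They use three different arenas for reachability, safety and parity, and a further transformation for Muller objectives. We use one construction, in which a payoff is a subcube of the Boolean cube and domination is inclusion of subcubes. It works at once for reachability, safety and co-B\"uchi objectives. The five remaining types contain co-B\"uchi as a special case.

Besides textbook facts, we rely on two published results: an algorithm for zero-sum games~\cite{CJKLS22}, from a paper on which~\cite{BFRT22} also relies, and a form of the Cook-Levin theorem for \NEXP~\cite{BFL91}. No result of~\cite{BRT21,BFRT22} is assumed.

\paragraph{Related Work.}
We keep several ideas of~\cite{BRT21,BFRT22}. For the upper bounds, these are the tree of witnesses, the punishment of deviations from it, and the distribution of payoffs among the successors of a vertex of Player~$1$. For B\"uchi objectives, the bound on the number of witnesses and the rewriting of the punishing objective are also theirs, although we prove the bound differently. For the lower bounds, we follow them in viewing lost plays as elements to be covered, in using extra plays to dominate the valuations that falsify a clause, and in using chains of binary choices to create exponentially many histories.

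Brihaye, Bruy\`ere and Reghem~\cite{BBR23} extend \NEXP-completeness to quantitative reachability. They also guess a finite-memory solution, and they inherit hardness from the Boolean case. Verification against Pareto-optimal responses is studied in~\cite{BRT22,BGR24}. Strategies that enforce one objective while keeping another one possible appear in obliging games~\cite{CHL10}, which have also been solved by means of witnesses~\cite{HP24}. Our evaluation of patterns resembles the Dreyfus-Wagner recursion for Steiner trees~\cite{DW71}.

\paragraph{Structure.}
Section~\ref{sec:prelim} defines the problem, and Section~\ref{sec:objectives} puts all objectives in a common form. Section~\ref{sec:upper} introduces patterns and derives the general upper bounds. Section~\ref{sec:buchi} treats B\"uchi objectives, and Section~\ref{sec:hard} proves the lower bounds. Theorem~\ref{thm:main} is the conjunction of Theorems~\ref{thm:upper}, \ref{thm:buchi}, \ref{thm:hard} and~\ref{thm:tree}.

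\section{Preliminaries and the Synthesis Problem}\label{sec:prelim}

\subsection{Preliminaries}

\paragraph{Arenas and Plays.}
An \emph{arena} $G=(V,V_0,V_1,E,v_0)$ consists of a finite directed graph $(V,E)$ without dead ends, a partition of $V$ into the vertices $V_0$ of Player~$0$ and $V_1$ of Player~$1$, and an initial vertex $v_0$. A \emph{tree arena} is a tree rooted at $v_0$ with a self-loop added at each leaf. Unless called finite, a \emph{path} is infinite, and it may start anywhere. A \emph{play} is a path from $v_0$, and a \emph{history} is a nonempty finite prefix of a play. The vertices that a path $\rho$ visits infinitely often form the set $\Inf(\rho)$.

\paragraph{Strategies.}
A \emph{strategy} $\sigma$ of Player~$0$ selects a successor after each history that ends in $V_0$. A play is \emph{consistent} with $\sigma$ if it follows all these selections. The same notions apply with any vertex $v$ in place of $v_0$. A strategy \emph{ensures} a set $\Phi$ of paths from $v$ if all consistent paths from $v$ are in $\Phi$.

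\paragraph{Objectives.}
An \emph{objective} is a set of paths. The nine types are given by the following conditions on a path $\rho$, where $T,S,B,T_j,E_j,F_j\subseteq V$ and $c\colon V\to\{0,\dots,d\}$.
\begin{itemize}
\item \emph{Reachability}: $\rho$ visits $T$. \emph{Safety}: $\rho$ stays in $S$.
\item \emph{B\"uchi}: $\Inf(\rho)$ meets $B$. \emph{Co-B\"uchi}: $\Inf(\rho)$ does not meet $B$.
\item \emph{Boolean B\"uchi}: a given Boolean formula over the statements ``$\Inf(\rho)$ meets $T_j$'' is true.
\item \emph{Parity}: $\min c(\Inf(\rho))$ is even. \emph{Muller}: $c(\Inf(\rho))$ belongs to a given family $Q$.
\item \emph{Rabin}: for one of the given pairs $(E_j,F_j)$, the set $\Inf(\rho)$ meets $F_j$ but not $E_j$. \emph{Streett}: this holds for none of the pairs.
\end{itemize}

\subsection{Stackelberg-Pareto Synthesis Problem}

An \emph{SP game} $\G=(G,\Omega_0,\Omega_1,\dots,\Omega_t)$ is an arena with $t+1\geq 2$ objectives of one type. We write $|\G|$ for the length of its encoding. A path $\rho$ is \emph{won} if $\rho\in\Omega_0$, and \emph{lost} otherwise. Its \emph{payoff} is the set
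\[
\pay(\rho)=\{i\in\{1,\dots,t\}\mid \rho\in\Omega_i\}.
\]
Payoffs are ordered by inclusion. For a set $R$ of paths, let $\pay(R)=\{\pay(\rho)\mid\rho\in R\}$.

\begin{definition}[\cite{BRT21}]
A play consistent with $\sigma$ is \emph{Pareto-optimal} if no play consistent with $\sigma$ has a strictly larger payoff. The strategy $\sigma$ is a \emph{solution} if all its Pareto-optimal plays are won. The \emph{SPS problem} asks whether a given SP game has a solution.
\end{definition}

\section{A Common Form for the Objectives}\label{sec:objectives}

This section lets us treat the nine types together and states the result on zero-sum games that we need.

\paragraph{Colors.}
Given sets $T_1,\dots,T_m\subseteq V$, called \emph{colors}, let $\col(\rho)=\{j\mid \Inf(\rho)\cap T_j\neq\emptyset\}$. For the seven types other than reachability and safety, we take as colors the vertex sets that appear in $\Omega_0,\dots,\Omega_t$. For a priority function $c$, these are the nonempty sets $c^{-1}(j)$. Their number $m$ is as in Table~\ref{tab:summary} and is polynomial in $|\G|$. The objectives satisfied by $\rho$ can be computed from $\col(\rho)$ in polynomial time. In particular, they are \emph{prefix-independent}: they do not change when a finite prefix is added to or removed from $\rho$.

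\paragraph{Reachability and Safety.}
Let $A_i$ be the target set of $\Omega_i$, or the complement of its safe set. The usual product records which of these sets have been visited. Its vertices are the pairs $(v,J)$ with $J\subseteq\{0,\dots,t\}$, owned by the owner of $v$, and it starts in $(v_0,\emptyset)$. Each edge $(v,v')$ gives edges from $(v,J)$ to $(v',J\cup\{i\mid v\in A_i\})$. We replace $\Omega_i$ by the B\"uchi objective (for reachability) or the co-B\"uchi objective (for safety) of the set $\{(v,J)\mid i\in J\}$. Projection is a bijection on histories and on plays, and it preserves the satisfied objectives. We thus get an equivalent game of size $2^{O(t)}|\G|^{O(1)}$ with $m=t+1$ colors.

\paragraph{Zero-Sum Games.}
If all plays have the same payoff, a solution is just a strategy that ensures $\Omega_0$. Any algorithm for the SPS problem therefore has to solve zero-sum games. We use the following result on colored Muller games.\footnote{The bound in~\cite{CJKLS22} is $O((m^m|V|)^5)$ for one initial vertex, with players who move alternately. Alternation is obtained by inserting colorless vertices.}

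\begin{theorem}[Calude, Jain, Khoussainov, Li and Stephan~\cite{CJKLS22}]\label{thm:muller}
Given an arena with $m$ colors and the table of a family $\mathcal F\subseteq 2^{\{1,\dots,m\}}$, the vertices from which Player~$0$ can ensure $\{\rho\mid\col(\rho)\in\mathcal F\}$ can be computed in time $(m^m|V|)^{O(1)}$.
\end{theorem}

\section{Fixed-Parameter Complexity and \NEXP{} Membership}\label{sec:upper}

In this section we obtain both general upper bounds from one algorithm.

\begin{theorem}\label{thm:upper}
For all nine types of objectives, the SPS problem is decided by an algorithm that guesses $O(t2^t)$ bits and then runs in deterministic time $(2^t m^m|\G|)^{O(1)}$. Hence the problem is in \NEXP, and it can be solved in deterministic time $2^{O(t2^t)}m^{O(m)}|\G|^{O(1)}$.
\end{theorem}

By Section~\ref{sec:objectives}, we may assume that the objectives are determined by $m$ colors. We first replace a strategy by finitely many plays, and then replace these plays by the shape of the tree that they form.

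\subsection{Witnesses}

For a set $P$ of payoffs, let
\[
\Phi_P=\{\rho\mid \rho \text{ is won, or } \pay(\rho)\subsetneq p \text{ for some } p\in P\},
\]
and let $W_P$ be the set of vertices from which Player~$0$ can ensure $\Phi_P$. We use two properties of this set.
\begin{enumerate}
\item[(W1)] If $\sigma$ ensures $\Phi_P$ from $v$, then all consistent paths from $v$ stay in $W_P$. Indeed, $\Phi_P$ is prefix-independent, so $\sigma$ still ensures it after any consistent prefix. In particular, each vertex of $W_P$ has a successor in $W_P$, and each vertex of $W_P\cap V_1$ has all its successors in $W_P$.
\item[(W2)] If each element of $P$ is included in an element of $P'$, then $\Phi_P\subseteq\Phi_{P'}$, and so $W_P\subseteq W_{P'}$.
\end{enumerate}

\begin{definition}
Let $W\subseteq V$. A \emph{bundle from $v$ in $W$} is a finite nonempty set of won paths that start in $v$ and stay in $W$, such that the longest common prefix of any two distinct ones ends in $V_1$. A \emph{witness set} is a bundle $R$ from $v_0$ in $W_{\pay(R)}$.
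\end{definition}

\begin{lemma}\label{lem:witness}
If $\G$ has a solution, then it has a witness set whose plays have pairwise distinct payoffs. If $\G$ has a witness set, then it has a solution.
\end{lemma}

\begin{proof}
Let $\sigma$ be a solution and let $P$ be the set of payoffs of its Pareto-optimal plays. Form $R$ by picking one such play for each $p\in P$. These plays are won. They follow the same strategy, so they can only part at vertices of Player~$1$. A lost play consistent with $\sigma$ is not Pareto-optimal, so its payoff is strictly included in an element of $P$. Thus $\sigma$ ensures $\Phi_P$, and by~(W1) the plays of $R$ stay in $W_P$.

Conversely, let $R$ be a witness set and $P=\pay(R)$. As long as the history is a prefix of a play of $R$, Player~$0$ follows that play. This is unambiguous because plays of $R$ do not part at his vertices. If the history ceases to be such a prefix, it does so by a move from $W_P\cap V_1$. By~(W1) this move leads to $W_P$, and from there Player~$0$ switches to a strategy that ensures $\Phi_P$.

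All plays of $R$ are consistent with this strategy. As $R$ is finite, any other consistent play triggers the switch, and so belongs to $\Phi_P$. Hence a lost consistent play has a strictly smaller payoff than some play of $R$, and it is not Pareto-optimal.
\end{proof}

\subsection{Patterns}

\begin{definition}
A \emph{pattern} is either a payoff $p$, or a tuple $(\tau_1,\dots,\tau_k)$ of $k\geq 2$ patterns. We view it as a tree whose leaves are labeled by payoffs. For $W\subseteq V$, we define $\sem{\tau}_W\subseteq W$ as follows.
\begin{itemize}
\item $v\in\sem{p}_W$ if some won path from $v$ stays in $W$ and has a payoff that includes $p$.
\item $v\in\sem{(\tau_1,\dots,\tau_k)}_W$ if a finite path in $W$, possibly with no edge, leads from $v$ to a vertex of $V_1$ that has pairwise distinct successors $u_1\in\sem{\tau_1}_W,\dots,u_k\in\sem{\tau_k}_W$.
\end{itemize}
A pattern $\tau$ with set of labels $P$ is \emph{valid} if $v_0\in\sem{\tau}_{W_P}$.
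\end{definition}

\begin{lemma}\label{lem:pattern}
If $R$ is a witness set, then there is a valid pattern with $|R|$ leaves and set of labels $\pay(R)$. If there is a valid pattern, then there is a witness set.
\end{lemma}

\begin{proof}
We show by induction on $|R|$ that every bundle $R$ from $v$ in $W$ yields a pattern $\tau$ with $|R|$ leaves and set of labels $\pay(R)$ such that $v\in\sem{\tau}_W$. If $R=\{\rho\}$, take $\tau=\pay(\rho)$. Otherwise, let $h$ be the longest prefix common to all paths of $R$, and let $u_1,\dots,u_k$ be the distinct vertices that follow $h$ in these paths. Then $k\geq2$, so $h$ ends in $V_1$. After $h$ is deleted, the paths that start in $u_i$ form a smaller bundle, and payoffs are unchanged. Induction gives a pattern $\tau_i$ for this bundle, and we take $\tau=(\tau_1,\dots,\tau_k)$. The first claim is the case $v=v_0$ and $W=W_{\pay(R)}$.

Next we show by induction on $\tau$ that if $v\in\sem{\tau}_W$, then there is a bundle $R$ from $v$ in $W$ such that each label of $\tau$ is included in an element of $\pay(R)$. For a leaf, this is the definition. For $\tau=(\tau_1,\dots,\tau_k)$, take the finite path $h$ and the successors $u_i$ given by the definition, and the bundles $R_i$ from $u_i$ given by induction. Let $R=\{h\rho\mid\rho\in R_1\cup\dots\cup R_k\}$. Two paths that come from the same $R_i$ part at a vertex of $V_1$ by induction. Any other two part at the last vertex of $h$, which is in $V_1$. So $R$ is a bundle as required. For a valid pattern with set of labels $P$, we obtain a bundle $R$ from $v_0$ in $W_P$, and $W_P\subseteq W_{\pay(R)}$ by~(W2).
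\end{proof}

\subsection{Checking a Pattern}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:witness} and~\ref{lem:pattern}, $\G$ has a solution if and only if there is a valid pattern with at most $2^t$ leaves. Such a pattern has fewer than $2^{t+1}$ nodes and is written with $O(t2^t)$ bits. We guess it, let $P$ be its set of labels, and evaluate it bottom-up.
\begin{enumerate}
\item We compute $W=W_P$ by Theorem~\ref{thm:muller}, since membership of $\rho$ in $\Phi_P$ depends only on $\col(\rho)$. We reject if $v_0\notin W$.
\item For a leaf $p$, we give all vertices of the subgraph induced by $W$ to Player~$0$. By~(W1) it has no dead end. Then $\sem{p}_W$ is the set of vertices from which he can ensure a won path whose payoff includes $p$. It is again computed by Theorem~\ref{thm:muller}.
\item For a node $(\tau_1,\dots,\tau_k)$, deciding whether a vertex of $W\cap V_1$ has distinct successors $u_i\in\sem{\tau_i}_W$ is a bipartite matching problem. A backward search in $W$ from the vertices that pass this test gives $\sem{(\tau_1,\dots,\tau_k)}_W$.
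\end{enumerate}
We accept if the set computed at the root contains $v_0$. Each table passed to Theorem~\ref{thm:muller} has $2^m$ entries, each computable in time polynomial in $|\G|$ and $|P|$. The check thus takes time $(2^tm^m|\G|)^{O(1)}$, which is at most exponential in a polynomial of $|\G|$. Trying all guesses gives the deterministic bound.
\end{proof}

\begin{remark}
The factor $2^{O(t2^t)}$ can be lowered to $2^{O(2^t)}$, which matches the size of the Challenger-Prover game of~\cite{BFRT22}, by sharing work between patterns. Fix $P$. For nonempty $S\subseteq P$, let $X_S$ be the union of the sets $\sem{\tau}_{W_P}$ over the patterns whose leaves list $S$ without repetition. By the two lemmas, a solution exists if and only if $v_0\in X_P$ for some $P$. For $|S|\geq 2$, the set $X_S$ is computed as in step~3, where the test at a vertex now asks for a partition of $S$ into proper subsets $S_i$ and for distinct successors $u_i\in X_{S_i}$. This test takes time $2^{O(|P|)}|V|^{O(1)}$: scan the successors one by one, and store the subsets of $S$ obtained so far as such disjoint unions.
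\end{remark}

\section{\NP{} Membership for B\"uchi Objectives}\label{sec:buchi}

We now assume that each $\Omega_i$ is the B\"uchi objective of a set $B_i$, and show that the same algorithm needs only polynomial resources.

\begin{theorem}\label{thm:buchi}
For B\"uchi objectives, the SPS problem belongs to \NP.
\end{theorem}

By a \emph{component} of $W\subseteq V$ we mean a strongly connected component, with at least one edge, of the subgraph induced by $W$. One witness per component is enough.

\begin{lemma}\label{lem:few}
If a B\"uchi SP game has a witness set, then it has one with at most $|V|$ plays.
\end{lemma}

\begin{proof}
Let $R$ be a witness set and $W=W_{\pay(R)}$. Each play of $R$ eventually stays in one component of $W$, its \emph{final} component. Choose $\ell$ such that after $\ell$ steps all plays of $R$ have parted from each other and are in their final components. For each final component $C$, keep one play that ends in $C$. Cut it after $\ell$ steps, and continue it inside $C$ so that every vertex of $C$ is visited infinitely often.

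The resulting set $R'$ has at most $|V|$ plays. They stay in $W$ and part where the kept plays did. The new play for $C$ satisfies every B\"uchi objective that is satisfied by some play of $R$ ending in $C$, including $\Omega_0$. Hence $R'$ is a bundle in $W$, and $W\subseteq W_{\pay(R')}$ by~(W2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:buchi}]
By Lemmas~\ref{lem:witness}, \ref{lem:pattern} and~\ref{lem:few}, it suffices to guess a pattern with at most $|V|$ leaves and to perform the three steps above in polynomial time. Step~3 is already polynomial. In step~2, $\sem{p}_W$ consists of the vertices that can reach, within $W$, a component that meets $B_i$ for every $i\in p\cup\{0\}$.

For step~1, note that $\pay(\rho)\subsetneq p$ if and only if, for some $j\in p$, the path $\rho$ visits the set
\[
B_j\cup\bigcup_{i\in\{1,\dots,t\}\setminus p}B_i
\]
only finitely often. List these sets for all $p\in P$ and $j\in p$, together with $V$, as $C_0,\dots,C_{k-1}$, where $k\leq t|V|+1$. Then $\Phi_P$ says that if all the $C_i$ are visited infinitely often, so is $B_0$. Add to the arena a counter modulo $k$ that moves from $i$ to $i+1$ upon leaving a vertex of $C_i$. The premise now says that $C_0\times\{0\}$ is visited infinitely often. This is a game with $k|V|$ vertices and two colors, which Theorem~\ref{thm:muller} solves in polynomial time.
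\end{proof}

\section{\NEXP-Hardness}\label{sec:hard}

The goal of this section is the following theorem. We begin with the easier case of tree arenas, which already shows how domination of payoffs expresses covering.

\begin{theorem}\label{thm:hard}
The SPS problem is \NEXP-hard for reachability, safety, co-B\"uchi, Boolean B\"uchi, parity, Muller, Streett and Rabin objectives.
\end{theorem}

\subsection{\NP-Completeness on Tree Arenas}

\begin{theorem}\label{thm:tree}
On tree arenas, the SPS problem is \NP-complete for reachability objectives and for B\"uchi objectives.
\end{theorem}

\begin{proof}
On a tree, a strategy is a choice of one child for each inner vertex of $V_0$. We can guess it and compare its at most $|V|$ consistent plays.

For hardness, take a formula in conjunctive normal form (CNF) with clauses $D_1,\dots,D_q$, and let $t=q+1$. The root belongs to Player~$1$. Its children are a leaf for each clause and a vertex of Player~$0$ for each variable. The children of a variable are two leaves, one for each of its literals. The play ending in $D_i$ is lost and has payoff $\{i\}$. The play ending in a literal $\ell$ is won and has payoff $\{i\mid\ell\in D_i\}\cup\{q+1\}$. This is realized by sets of leaves, read as either reachability or B\"uchi objectives. A strategy is a valuation, and under it the play ending in $D_i$ is not Pareto-optimal exactly when a chosen literal lies in $D_i$. So the solutions are the satisfying valuations.
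\end{proof}

\subsection{Covering the Boolean Cube}

We reduce from \emph{oracle-3-satisfiability}. An instance is a Boolean formula $\theta(z,a_1,a_2,a_3,b_1,b_2,b_3)$, where $z$ is a tuple of variables, each $a_j$ is a tuple of $n\geq1$ variables, and each $b_j$ is one variable. It is \emph{positive} if there is a function $f\colon\{0,1\}^n\to\{0,1\}$ such that
\[
\theta\bigl(z,a_1,a_2,a_3,f(a_1),f(a_2),f(a_3)\bigr)
\]
is true for all values of $z,a_1,a_2,a_3$.

\begin{theorem}[Babai, Fortnow and Lund~{\cite[Proposition~4.2]{BFL91}}]\label{thm:bfl}
Oracle-3-satisfiability is \NEXP-complete.
\end{theorem}

\paragraph{Forbidden Triples.}
Fix $\theta$ and let $U=\{0,1\}^n\times\{0,1\}$. A triple $((a_1,b_1),(a_2,b_2),(a_3,b_3))$ in $U^3$ is \emph{forbidden} if it makes $\theta$ false for some $z$, or if $a_i=a_j$ and $b_i\neq b_j$ for some $i,j$. Given $z$, this condition is a Boolean formula of polynomial size. Introducing one variable per gate~\cite{Tse68}, we compute in polynomial time a CNF formula $\phi$ with $r$ variables and three disjoint blocks of $n+1$ variables among them, such that
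\[
\text{the forbidden triples are exactly the triples } (x[1],x[2],x[3]) \text{ where $x\in\{0,1\}^r$ satisfies } \phi.
\]
Here $x[j]\in U$ is the restriction of $x$ to the $j$th block. Each clause of $\phi$ has at most three literals, and we may assume that they are on distinct variables.

\paragraph{Cubes.}
A \emph{cube} is a word $\alpha\in\{0,1,*\}^r$, and a \emph{point} is a cube without $*$. A point $x$ \emph{lies in} $\alpha$ if $\alpha_i\in\{x_i,*\}$ for all $i$. For a clause $D$ of $\phi$, let $\alpha_D$ be the cube of the points that falsify $D$. For $j\in\{1,2,3\}$ and $u\in U$, let $\alpha_{j,u}$ be the cube of the points with $x[j]=u$. Each of these cubes contains a $*$, because $r\geq 3(n+1)\geq 6$.

A \emph{cover} consists of sets $S_1,S_2,S_3\subseteq U$, each of size at most $2^n$, such that every point lies in some $\alpha_D$ or in some $\alpha_{j,u}$ with $u\in S_j$.

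\begin{lemma}\label{lem:cover}
The instance $\theta$ is positive if and only if there is a cover.
\end{lemma}

\begin{proof}
The points that lie in no $\alpha_D$ are those that satisfy $\phi$. Taking $F_j=U\setminus S_j$, a cover therefore amounts to three sets $F_1,F_2,F_3\subseteq U$ of size at least $2^n=|U|/2$ such that $F_1\times F_2\times F_3$ contains no forbidden triple. If $f$ shows that $\theta$ is positive, we can take the graph of $f$ for all three sets.

Conversely, consider three such sets, and write $\overline F=\{(a,1-b)\mid(a,b)\in F\}$. Let $i\neq j$. If we had $(a,b)\in F_i$ and $(a,1-b)\in F_j$, any element of the third set would complete a forbidden triple. So $F_i$ and $\overline{F_j}$ are disjoint, and their sizes force $F_i=U\setminus\overline{F_j}$. Hence $F_1=U\setminus\overline{F_3}=F_2$ and $F_2=U\setminus\overline{F_1}=F_3$. This common set $F$ satisfies $F=U\setminus\overline F$, so it is the graph of a function $f$. As $F^3$ contains no forbidden triple, $f$ shows that $\theta$ is positive.
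\end{proof}

\subsection{One Reduction for Reachability, Safety and Co-B\"uchi Objectives}

We build a game in which every point gives a lost play. To dominate these plays, Player~$0$ receives all the cubes $\alpha_D$, and he may choose $2^n$ cubes $\alpha_{j,u}$ for each $j$.

\paragraph{Modules.}
A \emph{module} is specified by a player, who owns all its vertices, and by nonempty sets $L_1,\dots,L_r\subseteq\{0,1,*\}$. It consists of layers $0,\dots,r$, with all edges from each layer to the next. Layer~$0$ is a single \emph{entry} vertex. Layer $i\geq1$ has one vertex labeled $(i,c)$ for each $c\in L_i$. A traversal of the layers thus \emph{spells} a cube in $L_1\times\dots\times L_r$, and we call these the cubes of the module. We use the following modules.
\begin{itemize}
\item $M_0$ belongs to Player~$1$ and has $L_i=\{0,1\}$ for all $i$. Its cubes are the points.
\item $M_D$, for each clause $D$, belongs to Player~$0$ and has $\alpha_D$ as its only cube.
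\item $M_j$, for $j\in\{1,2,3\}$, belongs to Player~$0$. It has $L_i=\{0,1\}$ on the $j$th block and $L_i=\{*\}$ elsewhere. Its cubes are the $\alpha_{j,u}$ with $u\in U$.
\end{itemize}

\paragraph{Arena.}
The arena begins with vertices $v_0,\dots,v_n$, where $v_{i-1}$ is joined to $v_i$ by two paths of length two. All vertices of this part belong to Player~$1$, so exactly $2^n$ histories end in $v_n$ and every strategy allows all of them. From $v_n$ there is an edge to the entry of each module.

For reachability and safety, each vertex in layer $r$ has a self-loop, so a play traverses one module once. For co-B\"uchi objectives, each vertex in layer $r$ instead has an edge back to the entry of its module, so a play traverses one module infinitely many times.

\paragraph{Objectives.}
Player~$1$ has $t=2r$ objectives $\Omega_{i,b}$, with $1\leq i\leq r$ and $b\in\{0,1\}$. The objectives of the three games are as follows, where a label stands for all vertices that carry it.
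\begin{center}
\begin{tabular}{lll}
\toprule
 & $\Omega_0$ & $\Omega_{i,b}$\\
\midrule
Reachability & visit a module other than $M_0$ & visit $(i,b)$ or $(i,*)$\\
Safety & never visit $M_0$ & never visit $(i,1-b)$\\
Co-B\"uchi & visit $M_0$ finitely often & visit $(i,1-b)$ finitely often\\
\bottomrule
\end{tabular}
\end{center}
In each game, a play is lost exactly when it enters $M_0$.

\paragraph{Payoffs.}
For a cube $\alpha$, let $p(\alpha)=\{(i,b)\mid b\in\{0,1\},\ \alpha_i\in\{b,*\}\}$. A point $x$ lies in $\alpha$ if and only if $p(x)\subseteq p(\alpha)$. Moreover, $|p(\alpha)|$ is $r$ plus the number of occurrences of $*$ in $\alpha$. Therefore
\begin{equation}\label{eq:dom}
p(x)\subsetneq p(\alpha)\iff x \text{ lies in } \alpha \text{ and } \alpha \text{ is not a point}.
\end{equation}
We call a play an \emph{$\alpha$-play} if all its traversals spell $\alpha$.

\begin{lemma}\label{lem:payoff}
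In each of the three games, an $\alpha$-play has payoff $p(\alpha)$. The payoff of any play is included in $p(\alpha)$ for some cube $\alpha$ of the module that it enters.
\end{lemma}

\begin{proof}
An $\alpha$-play meets layer $i$ only in $(i,\alpha_i)$, and does so in every traversal. This gives the first claim. For reachability and safety, every play is an $\alpha$-play for some $\alpha$. In the co-B\"uchi game, every play spells some cube $\alpha$ infinitely often. It then visits each $(i,\alpha_i)$ infinitely often, so it can satisfy $\Omega_{i,b}$ only if $\alpha_i\neq 1-b$.
\end{proof}

\begin{proposition}\label{prop:correct}
Each of the three games has a solution if and only if there is a cover.
\end{proposition}

\begin{proof}
Let $S_1,S_2,S_3$ be a cover. For each $j$, assign distinct histories ending in $v_n$ to the at most $2^n$ elements of $S_j$. When $M_j$ is entered after the history assigned to $u$, Player~$0$ spells $\alpha_{j,u}$ in every traversal. His other choices are arbitrary. There is then a consistent $\alpha$-play for each $\alpha=\alpha_D$ and for each $\alpha=\alpha_{j,u}$ with $u\in S_j$. A lost play $\rho$ enters $M_0$, so by Lemma~\ref{lem:payoff} we have $\pay(\rho)\subseteq p(x)$ for some point $x$. This point lies in one of the cubes $\alpha$ just listed, and $p(x)\subsetneq p(\alpha)$ by~\eqref{eq:dom}. Thus $\rho$ is not Pareto-optimal, and the strategy is a solution.

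Conversely, let $\sigma$ be a solution. For $j\in\{1,2,3\}$, Player~$1$ has no vertex in $M_j$, so exactly $2^n$ consistent plays enter $M_j$. For each of them, use Lemma~\ref{lem:payoff} to pick one $u$ such that its payoff is included in $p(\alpha_{j,u})$. Let $S_j$ be the set of the elements picked, so that $|S_j|\leq2^n$.

Let $x$ be a point. An $x$-play in $M_0$ is consistent with $\sigma$ and lost, so some consistent play $\rho$ satisfies $p(x)\subsetneq\pay(\rho)$. According to the module that $\rho$ enters, we have $\pay(\rho)\subseteq p(\alpha)$ where $\alpha$ is a point, a cube $\alpha_D$, or a cube $\alpha_{j,u}$ with $u\in S_j$. By~\eqref{eq:dom}, the first case is impossible and $x$ lies in $\alpha$. Hence $S_1,S_2,S_3$ is a cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The three games are built from $\theta$ in polynomial time. Theorem~\ref{thm:bfl}, Lemma~\ref{lem:cover} and Proposition~\ref{prop:correct} thus give the result for reachability, safety and co-B\"uchi objectives.

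The co-B\"uchi objective of a set $B$ is a Boolean B\"uchi objective. It is also the Rabin objective with the single pair $(B,V)$, and the Streett objective with the single pair $(\emptyset,B)$. With priority $1$ on $B$ and $2$ elsewhere, it is a parity objective, and the Muller objective with $Q=\{\{2\}\}$. The other five cases follow.
\end{proof}

\section{Conclusion}

Once the Pareto-optimal payoffs are fixed, the SPS problem splits into one zero-sum game and a question about branching paths in its winning region. A pattern is a certificate for that question, and it gives the \NEXP, \NP{} and fixed-parameter upper bounds by one algorithm. For the lower bound, Player~$0$ only needs to choose exponentially many subcubes. With co-B\"uchi objectives, varying the choice from one traversal to the next cannot enlarge a payoff, so the reduction survives when the modules are made cyclic. With B\"uchi objectives, such variation does help, and one witness per component suffices. Of the nine types, B\"uchi objectives give an \NP-complete problem and the other eight give \NEXP-complete ones. We do not know whether patterns can also shorten the analysis of quantitative reachability in~\cite{BBR23}.

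\end{document}
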